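\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}

\begin{document}
\begin{frontmatter}

\title{Event-Based Synchronization of Unstable Stochastic Linear Systems over a Fixed Unknown Connected Graph with Application to Distributed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers identical discrete-time linear agents driven by arbitrarily correlated noises with bounded second moments. Yan, Mo and Ishii synchronize such agents by event-based control when the Mahler measure of the system matrix is below a bound set by the Laplacian eigenratio, using a gain computed from the Laplacian spectrum. We remove both requirements while keeping their messages and triggering rule. For any controllable agents of dimension $n$ with a common clock, one linear time-varying protocol, of order $2n$ and with bounded coefficients, achieves mean square synchronization on every fixed graph that has rational weights and a spanning tree. Every connected undirected graph is then covered by resetting its weights to one. With $m$ agents and unit weights, the disagreement on a connected undirected graph is at most $\exp(\exp(O(m^2)))$, and at most $\exp(\exp(O(m)))$ if the graph is planar. For exponentially unstable agents, the planar bound is optimal up to the constant in the inner exponent among all common protocols, linear or not, that use only the summed relative state and leave the average unaffected. In that class, no memoryless or finite-dimensional linear periodic protocol works on all graphs. The result yields an event-based distributed estimator on any connected undirected graph, whose local estimates are stable and average to the Kalman estimate.
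\end{abstract}

\end{frontmatter}

\section{Introduction}
Synchronization is a basic problem for linear multi-agent systems. In discrete time, an agent communicates once per step, so the growth of its unstable modes competes with the mixing speed of the network. Let $\mathcal{M}(S)$ be the Mahler measure of the system matrix $S$, that is, the product of the moduli of its unstable eigenvalues. Let $\mu_2$ and $\mu_m$ be the extreme nonzero Laplacian eigenvalues of an undirected graph. For single-input agents, \cite{you2011} show that synchronization by a common constant gain is governed by the condition
\begin{equation}\label{eqn:mahler}
\mathcal{M}(S)<\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m}.
\end{equation}
By adding a dynamic filter, \cite{gu2012} relax it to
\begin{equation}\label{eqn:gu}
\mathcal{M}(S)<\frac{1+\sqrt{\mu_2/\mu_m}}{1-\sqrt{\mu_2/\mu_m}}.
\end{equation}

Noises and limited communication bring further difficulties. \cite{yan2022a} allow noises of bounded covariance that may be correlated with each other and with the states. Their Theorem~1 states that, under \eqref{eqn:mahler}, an event-based controller keeps the disagreement bounded in mean square without affecting the average state. This is the property needed to implement a Kalman filter over a network; see also \cite{yan2021,yan2022b}. However, their gain is computed from $\mu_2$ and $\mu_m$. Moreover, if the spectral radius $\rho(S)$ exceeds one, then \eqref{eqn:mahler} and \eqref{eqn:gu} both fail on all long paths and rings.

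These two restrictions have been treated separately. Protocols needing no spectral information are given by \cite{tuna2008}, \cite{scardovi2009} and \cite{noja2020}, all for $\rho(S)\leq1$. When the spectrum is known, time-varying gains can cancel the Laplacian eigenvalues one after another \citep{sandryhaila2014,yi2018,dai2022}. Similarly, a periodic controller can stabilize a finite family of plants \citep{khargonekar1985}, and \cite{homockqai1996} gives sufficient conditions for asymptotic stabilization of countable families. Such cycling does not directly handle infinitely many graphs under persistent noise. Each graph has to be revisited with bounded gaps, while the ever larger gains intended for the other graphs amplify the noise between the visits.

In this work, we remove both restrictions together. For any controllable pair $(S,B)$ and agents with a common clock, Theorem~\ref{thm:main} gives a single linear protocol with bounded coefficients that achieves the conclusions of \cite{yan2022a} on every fixed graph with rational weights and a spanning tree. Since agents can reset their weights to one, every connected undirected graph is covered. The protocol needs neither the network size nor identifiers, and it sends no additional messages. To our knowledge, no earlier protocol has this property for $\rho(S)>1$. The main idea is to cancel an eigenvalue by a sequence of bounded steps whose product is a \emph{scalar} polynomial matrix. Such a sequence commutes with every step, so it can be inserted anywhere inside the sequence serving another graph.

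The resulting bound grows doubly exponentially with the network size. Theorem~\ref{thm:limit} shows that, for $\rho(S)>1$, such growth is unavoidable for every common protocol that uses the same relative signal and preserves the average, even a nonlinear one. It also shows that memory is necessary, that finite-dimensional linear periodic protocols fail, and that not all real weights can be admitted. Finally, Theorem~\ref{thm:est} removes \eqref{eqn:mahler} from the distributed estimation result of \cite{yan2022a}.

\section{Problem Formulation}\label{sec:problem}
Consider $m\geq2$ agents with dynamics
\begin{equation}\label{eqn:agent}
\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+w_i(k),
\end{equation}
where $\eta_i(k),w_i(k)\in\R^n$ and $u_i(k)\in\R^p$. A signal written without an agent index is stacked over all agents, and $\|\cdot\|$ is the Euclidean or the induced norm.

\begin{assumption}\label{assup:main}
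The pair $(S,B)$ is controllable, $\E\|\eta(0)\|^2<\infty$, and $\sup_k\E\|w(k)\|^2<\infty$.
\end{assumption}

No independence is assumed. The model of \cite{yan2022a} is the case $p=1$, $w_i(k)=L_iz_i(k)$.

The network is a fixed, possibly directed graph $\cG$ with weights $a_{ij}\geq0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. We assume throughout that $\cG$ contains a spanning tree. Then zero is an algebraically simple eigenvalue of its Laplacian $\cL$. Denote the other eigenvalues by $\mu_2,\dots,\mu_m$, in increasing order if $\cG$ is undirected. Let $\nu\in\R^m$ satisfy $\nu^T\cL=0$ and $\nu^T\one=1$, and put
\begin{equation*}
\bar\eta\triangleq\sum_{i}\nu_i\eta_i,\quad
\bar w\triangleq\sum_{i}\nu_iw_i,\quad
\delta_i\triangleq\eta_i-\bar\eta .
\end{equation*}
For an undirected graph, $\nu_i=1/m$. Following \cite{yan2022a}, we say that the agents reach mean square synchronization if two conditions hold:
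\begin{enumerate}
\item \textbf{Consistency:} almost surely, for all $k\geq0$,
\begin{equation}\label{eqn:consistency}
\bar\eta(k+1)=S\bar\eta(k)+\bar w(k).
\end{equation}
\item \textbf{Consensus:}
\begin{equation}\label{eqn:consensus}
\sup_{k\geq0}\E\|\delta(k)\|^2<\infty.
\end{equation}
\end{enumerate}
In particular, \eqref{eqn:consensus} bounds the covariance of each $\delta_i(k)$. To measure the performance of a given protocol, let $\Xi(\cG)\in[0,\infty]$ be the supremum of the left side of \eqref{eqn:consensus} over all initial states and noises with $\E\|\eta(0)\|^2\leq1$ and $\sup_k\E\|w(k)\|^2\leq1$.

\subsection{Event-triggered communication and control strategy}
We use the communication rule of \cite{yan2022a}. Fix $c_0,c_1>0$ and $\varrho\in(0,1)$. Every agent broadcasts at time $0$, so that $\hat\eta_i(0)=\eta_i(0)$. At time $k\geq1$, agent $i$ broadcasts $\eta_i(k)$ if and only if
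\begin{equation}\label{eqn:trigger}
\|S\hat\eta_i(k-1)-\eta_i(k)\|^2\geq c_0+c_1\varrho^k.
\end{equation}
In that case $\hat\eta_i(k)=\eta_i(k)$, and otherwise $\hat\eta_i(k)=S\hat\eta_i(k-1)$. Hence $\epsilon_i\triangleq\hat\eta_i-\eta_i$ obeys
\begin{equation}\label{eqn:eps}
\epsilon_i(0)=0,\qquad\|\epsilon_i(k)\|^2\leq c_0+c_1.
\end{equation}
Agent $i$ forms the relative signal
\begin{equation}\label{eqn:zeta}
\zeta_i(k)\triangleq\sum_{j=1}^ma_{ij}(\hat\eta_i(k)-\hat\eta_j(k)).
\end{equation}
A \emph{protocol} is a sequence of Borel maps $f_k$, common to all agents, with
\begin{equation}\label{eqn:protocol}
u_i(k)=f_k(\zeta_i(0),\dots,\zeta_i(k)).
\end{equation}
The controller of \cite{yan2022a} is the protocol $u_i(k)=-\Gamma\zeta_i(k)$.

Our protocol works in frames of $2n$ steps, with frame $t$ starting at $k_t\triangleq2nt$. By controllability, we can fix $G_0,\dots,G_{n-1}\in\R^{p\times n}$ such that
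\begin{equation}\label{eqn:G}
\sum_{h=0}^{n-1}S^{n-1-h}BG_h=I_n.
\end{equation}
A \emph{letter} is a vector $\sigma=(\sigma_1,\dots,\sigma_4)\in[-2,2]^4$, and a \emph{schedule} is a sequence of letters $\sigma(0),\sigma(1),\dots$. Agent $i$ keeps a register $\xi_i(t)\in\R^n$ with $\xi_i(0)=0$. In frame $t$, with $\sigma=\sigma(t)$ and $0\leq h<n$, it computes
\begin{equation}\label{eqn:controller}
\begin{aligned}
&u_i(k_t+h)=G_h\xi_i(t),\\
&v_i(t)=(\sigma_1S^{2n}-S^n)\xi_i(t)\\
&\qquad\quad+\sigma_2S^{2n}\big(\zeta_i(k_t+n)-S^n\zeta_i(k_t)\big),\\
&u_i(k_t+n+h)=G_hv_i(t),\\
&\xi_i(t+1)=S^{2n}\big(\sigma_3\zeta_i(k_t)+\sigma_4\xi_i(t)\big).
\end{aligned}
\end{equation}
The agent stores $(\xi_i(t),\zeta_i(k_t))$ in the first half of the frame and $(\xi_i(t+1),v_i(t))$ in the second. Thus \eqref{eqn:controller} is a causal linear protocol of order $2n$. For every schedule, its coefficients are bounded by a constant depending only on $(S,B)$. It remains to choose the schedule.

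\section{Performance Analysis}\label{sec:performance}
We first construct one schedule that serves all graphs with rational weights. We then study the limits that apply to every consistent protocol.

\subsection{Synchronization without knowledge of the graph}
Three preliminary results are needed. Since $\zeta=(\cL\otimes I_n)(\eta+\epsilon)$, equation \eqref{eqn:agent} gives
\begin{equation}\label{eqn:zetadyn}
\zeta(k+1)=(I_m\otimes S)\zeta(k)+(\cL\otimes B)u(k)+d(k),
\end{equation}
where
\begin{equation}\label{eqn:d}
d(k)\triangleq(\cL\otimes I_n)\big(w(k)+\epsilon(k+1)-(I_m\otimes S)\epsilon(k)\big).
\end{equation}
Let $\cU$ be the range of $\cL\otimes I_n$, and let $X(t)\triangleq\col(\zeta(k_t),\xi(t))$. To each letter we attach the polynomial matrix
\begin{equation*}
M_\sigma(\mu)\triangleq\begin{bmatrix}1&\sigma_1\mu+\sigma_2\mu^2\\ \sigma_3&\sigma_4\end{bmatrix}.
\end{equation*}
The first lemma shows that this matrix describes one frame.

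\begin{lemma}\label{lmm:frame}
For any schedule, \eqref{eqn:controller} is consistent, and along every sample path
\begin{equation}\label{eqn:frame}
X(t+1)=\big(M_{\sigma(t)}(\cL)\otimes S^{2n}\big)X(t)+e(t),
\end{equation}
with $X(t),e(t)\in\cU\times\cU$. There is $\kappa_0\geq1$, depending only on $(S,B)$, such that $\Theta\triangleq\kappa_0(1+\|\cL\|)^2$ bounds the norm of the matrix in \eqref{eqn:frame} and, for $k_t\leq k<k_{t+1}$,
\begin{align}
\|e(t)\|&\leq\Theta\sum_{l=k_t}^{k_{t+1}-1}\|d(l)\|,\label{eqn:ebound}\\
\|\zeta(k)\|+\|u(k)\|&\leq\Theta\Big(\|X(t)\|+\sum_{l=k_t}^{k-1}\|d(l)\|\Big).\label{eqn:inframe}
\end{align}
\end{lemma}
\begin{pf}
We have $\zeta(k)\in\cU$, so $\sum_i\nu_i\zeta_i(k)=0$. All agents apply the same linear maps from a zero initial register. Therefore $\xi(t)\in\cU$ and $\sum_i\nu_iu_i(k)=0$, and the latter gives \eqref{eqn:consistency}.

Regard $d$ as an input of the linear system \eqref{eqn:controller}--\eqref{eqn:zetadyn}, and first set it to zero in frame $t$. Abbreviate the commuting matrices $I_m\otimes S$ and $\cL\otimes I_n$ by $S$ and $\cL$. By \eqref{eqn:G},
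\begin{align*}
\zeta(k_t+n)&=S^n\zeta(k_t)+\cL\xi(t),\\
v(t)&=(\sigma_1S^{2n}-S^n+\sigma_2S^{2n}\cL)\xi(t),\\
\zeta(k_{t+1})&=S^n\zeta(k_t+n)+\cL v(t)\\
&=S^{2n}\big(\zeta(k_t)+(\sigma_1\cL+\sigma_2\cL^2)\xi(t)\big).
\end{align*}
With the last line of \eqref{eqn:controller}, this is \eqref{eqn:frame} for $e(t)=0$. In general, $e(t)$ is the response to $d$ within the frame. It lies in $\cU\times\cU$ because the other two terms of \eqref{eqn:frame} do. Every map from $X(t)$ or $d(l)$ to a signal of the same frame is a polynomial in $\cL$ of degree at most two, whose coefficients are bounded in terms of $(S,B)$. This gives the estimates.\hfill$\square$
\end{pf}

A \emph{word} $W=\sigma^{(1)}\cdots\sigma^{(r)}$ is a finite string of letters. Its length is $|W|=r$, and its matrix is $M_W\triangleq M_{\sigma^{(r)}}\cdots M_{\sigma^{(1)}}$. We call $W$ \emph{scalar} if $M_W(\mu)=q_W(\mu)I_2$ for a polynomial $q_W$. The next lemma shows that bounded letters can cancel Laplacian eigenvalues of any size.

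\begin{lemma}\label{lmm:word}
For every graph $\cG$ with a spanning tree, there is a scalar word $V$ with $|V|\geq2$ and $q_V(\cL)\cL=0$. If $\cG$ has unit weights, we can take $|V|\leq4m^3$.
\end{lemma}
\begin{pf}
Consider first a real polynomial $q(\mu)=1-a\mu-b\mu^2$. Let $r\geq0$ be the least integer with $2^r\geq\max\{|a|,|b|\}$, and define the letters
\begin{equation}\label{eqn:letters}
\tau=(2^{-r}a,\,2^{-r}b,\,-1,\,-2^{-r}),\quad D=(0,0,0,2).
\end{equation}
The word $\tau D^r$, consisting of $\tau$ and then $r$ copies of $D$, has the matrix
\begin{equation*}
\begin{bmatrix}1&2^{-r}(a\mu+b\mu^2)\\-2^r&-1\end{bmatrix}.
\end{equation*}
The square of this matrix is $q(\mu)I_2$. Hence $\tau D^r\tau D^r$ is scalar, with polynomial $q$ and length $2r+2$.

Now split $\prod_{j=2}^m(1-\mu/\mu_j)$ into real factors of degree one or two by pairing conjugate eigenvalues. Let $V$ be the concatenation of the corresponding words. Then $\mu q_V(\mu)$ is a multiple of the characteristic polynomial of $\cL$, so $q_V(\cL)\cL=0$.

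For unit weights, $|\mu_j|\leq2m\leq2^m$, and $\prod_{j\geq2}\mu_j$ is a nonzero integer. It follows that
\begin{equation}\label{eqn:gap}
|\mu_j|^{-1}\leq2^{m(m-2)}.
\end{equation}
Thus $r\leq2m^2$ for each factor, and $|V|\leq(m-1)(4m^2+2)\leq4m^3$.\hfill$\square$
\end{pf}

We next merge countably many words. The resulting pattern is a Toeplitz sequence in the sense of \cite{jacobs1969}. Because the words are scalar, nesting them does not destroy their cancellations.

\begin{lemma}\label{lmm:schedule}
Let $V_1,V_2,\dots$ be scalar words of length at least two. There is a schedule with the following property. For each $j$, there are an integer $P$ with $3\leq P\leq\max\{j,|V_j|\}^8$ and a scalar word $W$ such that $q_{V_j}$ divides $q_W$ and
\begin{equation*}
\sigma(t)\sigma(t+1)\cdots\sigma(t+P-2)=W
\end{equation*}
whenever $t\geq0$ is a multiple of $P$.
\end{lemma}
\begin{pf}
Put $\ell_j=\max\{j,|V_j|\}$ and $N_s=2^{2^s}$ for $s\geq0$. Let $U_s$ be the concatenation of all $V_j$ with $\ell_j\leq N_s$. It is scalar, and $|U_s|\leq N_s^2$. Start from the empty word $W_{-1}$, whose polynomial is $1$. If $U_s=\sigma^{(1)}\cdots\sigma^{(r)}$, set
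\begin{equation}\label{eqn:nest}
W_s=W_{s-1}\,\sigma^{(1)}\,W_{s-1}\,\sigma^{(2)}\cdots\sigma^{(r)}\,W_{s-1}.
\end{equation}
Scalar matrices commute with all $M_\sigma$. By induction, $W_s$ is therefore scalar, with polynomial $q_{W_{s-1}}^{r+1}q_{U_s}$. Moreover,
\begin{equation*}
|W_s|+1=\prod_{i=0}^s(|U_i|+1)\leq\prod_{i=0}^s(N_i^2+1)=\frac{N_s^4-1}{3}.
\end{equation*}
Each $W_s$ is a prefix of $W_{s+1}$, and $|W_s|\to\infty$. These words thus define a schedule. By \eqref{eqn:nest} and induction, every $W_{s'}$ with $s'\geq s$ consists of copies of $W_s$ separated by single letters, and so does the schedule.

Given $j$, take the least $s$ with $N_s\geq\ell_j$. Then $N_s\leq\ell_j^2$, and the claim holds with $W=W_s$ and $P=|W_s|+1$.\hfill$\square$
\end{pf}

We can now state the main result. Let $\mathbb{G}$ consist of all graphs, of all sizes, that have rational weights and a spanning tree. Any countable set of further graphs with spanning trees may be added to it.

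\begin{theorem}\label{thm:main}
There is a schedule, depending only on $\mathbb{G}$, such that under Assumption~\ref{assup:main} the protocol \eqref{eqn:controller} with the triggering rule \eqref{eqn:trigger} has the following properties.
\begin{enumerate}
\item On every $\cG\in\mathbb{G}$, the agents reach mean square synchronization. Moreover, there are $T,\kappa<\infty$, depending only on the schedule, $\cG$ and $(S,B)$, such that along every sample path and for all $k\geq0$,
\begin{multline}\label{eqn:window}
\|\delta(k)\|+\|u(k)\|\leq\kappa\,1_{\{k<T\}}\|\delta(0)\|\\
+\kappa\sum_{l=\max\{0,k-T\}}^{k}\big(\|w(l)\|+\|\epsilon(l)\|\big).
\end{multline}
\item There is $\bar c$, depending only on $(S,B,c_0,c_1)$, such that every connected undirected graph with $m$ agents and unit weights satisfies
\begin{equation*}
\Xi(\cG)\leq\exp(\exp(\bar c\,m^2)).
\end{equation*}
If it is also planar, then $\Xi(\cG)\leq\exp(\exp(\bar c\,m))$.
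\end{enumerate}
\end{theorem}
\begin{pf}
Relabeling the agents does not affect the assertions, so we identify isomorphic graphs. Form a sequence $\cG_1,\cG_2,\dots$ by drawing in turn from three lists. The first enumerates $\mathbb{G}$. The second contains the connected undirected graphs with unit weights, ordered by size. The third contains the planar graphs among these, also ordered by size. Let $V_j$ be the word of Lemma~\ref{lmm:word} for $\cG_j$, and take the schedule of Lemma~\ref{lmm:schedule}.

(1) Let $\cG=\cG_j$, with $P$ and $W$ as in Lemma~\ref{lmm:schedule}, and set $T=4nP$. Consistency holds by Lemma~\ref{lmm:frame}. The transition matrix of \eqref{eqn:frame} across a copy of $W$ is
\begin{equation*}
I_2\otimes q_W(\cL)\otimes S^{2n(P-1)}.
\end{equation*}
It vanishes on $\cU\times\cU$, because $q_W(\cL)\cL=0$.

Let $k_t\leq k<k_{t+1}$. If $t\geq P-1$, let $t_0$ be the largest multiple of $P$ with $t_0\leq t-P+1$. Otherwise, let $t_0=0$. In both cases, $t-t_0\leq2P-2$ and $k-k_{t_0}<T$. Iterate \eqref{eqn:frame} from $t_0$ to $t$. In the first case, the term containing $X(t_0)$ is zero. In the second case, $k<T$ and $\|X(0)\|\leq\|\cL\|\|\delta(0)\|$. Using \eqref{eqn:ebound} and \eqref{eqn:inframe}, we obtain
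\begin{multline}\label{eqn:zetabound}
\|\zeta(k)\|+\|u(k)\|\leq\Theta^{2P}\Big(1_{\{k<T\}}\|\cL\|\|\delta(0)\|\\
+\sum_{l=\max\{0,k-T\}}^{k-1}\|d(l)\|\Big).
\end{multline}

The matrices $\cL$ and $I_m-\one\nu^T$ have the same kernel. Hence $\cL^{\#}\cL=I_m-\one\nu^T$ for some matrix $\cL^{\#}$, and
\begin{equation*}
\delta(k)=(\cL^{\#}\otimes I_n)\big(\zeta(k)-(\cL\otimes I_n)\epsilon(k)\big).
\end{equation*}
Combining this with \eqref{eqn:d} and \eqref{eqn:zetabound} proves \eqref{eqn:window}, with
\begin{equation}\label{eqn:kappa}
\kappa=(1+\|\cL^{\#}\|)(2+\|S\|)\|\cL\|\Theta^{2P}.
\end{equation}
Consensus follows from \eqref{eqn:eps} and Minkowski's inequality, which requires no independence. In particular,
\begin{equation}\label{eqn:Xibound}
\Xi(\cG)^{1/2}\leq\kappa(T+2)\big(1+\sqrt{m(c_0+c_1)}\big).
\end{equation}

(2) Here $\|\cL\|\leq2m$. We can take $\cL^{\#}$ to be the pseudoinverse of $\cL$, whose norm is at most $2^{m^2}$ by \eqref{eqn:gap}. Lemmas~\ref{lmm:word} and~\ref{lmm:schedule} give $P\leq\max\{j,4m^3\}^8$. Therefore \eqref{eqn:kappa} and \eqref{eqn:Xibound} imply
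\begin{equation*}
\log\Xi(\cG_j)\leq\kappa_1\max\{j,4m^3\}^9,
\end{equation*}
where $\kappa_1$ depends only on $(S,B,c_0,c_1)$. The second list provides an index $j\leq3\cdot2^{m^2}$. Up to isomorphism, there are only $2^{O(m)}$ planar graphs with at most $m$ vertices \citep{turan1984}. For a planar graph, the third list thus provides $j\leq2^{O(m)}$.\hfill$\square$
\end{pf}

\begin{remark}\label{rmk:weights}
On a connected undirected graph with real weights, each agent can replace its positive weights in \eqref{eqn:zeta} by one. This is a local operation and leaves $\bar\eta$ unchanged. Theorem~\ref{thm:main} therefore gives mean square synchronization on every network considered by \cite{yan2022a}, whether or not \eqref{eqn:mahler} holds. If there is no noise and every state is broadcast, \eqref{eqn:window} gives exact agreement from time $T$ on.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a solvability result. When the graph is known and \eqref{eqn:mahler} holds, a constant gain may give a much smaller disagreement. The protocol relies on a common clock, zero initial registers and exact arithmetic. We make no claim about its broadcast frequency.
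\end{remark}

\subsection{Fundamental limits of consistent protocols}
The protocol above has memory and an aperiodic schedule, covers only countably many weights, and has a large bound. We now examine how far these features are forced. The first step is to show that nonlinear protocols offer no additional freedom.

\begin{lemma}\label{lmm:linear}
Suppose that a protocol \eqref{eqn:protocol} is consistent on some connected undirected graph with $m\geq3$, for all zero-mean initial states and noises allowed by Assumption~\ref{assup:main}. Then there are matrices $\cK(k,l)$ such that, on every graph,
\begin{equation}\label{eqn:kernel}
Bu_i(k)=\sum_{l=0}^k\cK(k,l)\zeta_i(l).
\end{equation}
\end{lemma}
\begin{pf}
Fix $k$ and $Z_1,\dots,Z_m\in(\R^n)^{k+1}$ with $\sum_iZ_i=0$. Since the range of $\cL$ is $\one^\perp$, there are $\eta(0),\dots,\eta(k)$ with $(\cL\otimes I_n)\eta(l)=Z(l)$. Successively for $l=1,\dots,k$, add a common vector to all $\eta_i(l)$, so large that every agent broadcasts at time $l$. Then $\zeta_i(l)=Z_i(l)$ for $l\leq k$.

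This trajectory is produced by a deterministic initial state and a finitely supported noise. Multiplying both by one fair random sign makes them zero-mean, and the trajectory still occurs with probability at least $1/2$. Consistency now gives $\sum_iBf_k(Z_i)=0$. Taking all $Z_i=0$ yields $Bf_k(0)=0$. Taking two and then three nonzero entries shows that $Bf_k$ is odd and additive. An additive Borel map is linear.\hfill$\square$
\end{pf}

Given \eqref{eqn:kernel}, define $\Phi_\mu(l,l)=I_n$ and, for $k\geq l$,
\begin{equation}\label{eqn:Phi}
\Phi_\mu(k+1,l)=S\Phi_\mu(k,l)+\mu\sum_{h=l}^k\cK(k,h)\Phi_\mu(h,l).
\end{equation}
Thus $\Phi_\mu(k,0)$ is a polynomial in $\mu$ of degree at most $k$, and $\Phi_0(k,0)=S^k$. This is the response under full transmission, but it also bounds the event-based performance from below.

\begin{lemma}\label{lmm:impulse}
Let \eqref{eqn:kernel} hold, and let $\mu\neq0$ be a Laplacian eigenvalue of a connected undirected graph $\cG$. Then $\|\Phi_\mu(k,l)\|^2\leq\Xi(\cG)$ for all $k\geq l\geq0$.
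\end{lemma}
\begin{pf}
Take unit vectors $v\in\R^m$ and $x\in\R^n$ with $\cL v=\mu v$, and let $\omega\geq1$. Consider an impulse equal to $\pm\omega\,v\otimes x$ with probability $1/(2\omega^2)$ each, and to zero otherwise. It has zero mean and unit second moment. Use it as $\eta(0)$ if $l=0$ and as $w(l-1)$ otherwise, with all other data zero.

When the impulse occurs, $\delta(k)$ is the sum of $\pm\omega\,v\otimes\Phi_\mu(k,l)x$ and a fixed linear function of $\epsilon(0),\dots,\epsilon(k-1)$. By \eqref{eqn:eps}, the second term is bounded independently of $\omega$. Letting $\omega\to\infty$ gives $\Xi(\cG)\geq\|\Phi_\mu(k,l)x\|^2$.\hfill$\square$
\end{pf}

The last ingredient is that small planar graphs have exponentially dense spectra. Its proof uses the standard Pr\"ufer variables for discrete Schr\"odinger operators; see \cite{kiselev1998}.

\begin{lemma}\label{lmm:dense}
For each $a\in(0,1/2)$, there are $\lambda\in(0,1)$ and an integer $H$ with the following property. For all $\mu\in[a,1/2]$ and $N\geq H$, some connected undirected planar graph, with unit weights, degrees at most three and at most $3N$ vertices, has a Laplacian eigenvalue within $4\lambda^{\lfloor N/H\rfloor}$ of $\mu$.
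\end{lemma}
\begin{pf}
Write $\mu=2-2\cos\theta$. Then $\theta$ ranges over an interval $[\theta_a,\arccos(3/4)]$ with $\theta_a>0$. We shall choose $\iota_j\in\{0,1\}$ so that the solution of
\begin{equation}\label{eqn:psi}
\psi_{j+1}=(2\cos\theta+\iota_j)\psi_j-\psi_{j-1},\quad\psi_0=\psi_1=1,
\end{equation}
decays. Write $\psi_j=R_j\sin\alpha_j$ and $\psi_{j-1}=R_j\sin(\alpha_j-\theta)$ with $R_j>0$, so that
\begin{equation*}
R_j^2\sin^2\theta=\psi_j^2-2\psi_j\psi_{j-1}\cos\theta+\psi_{j-1}^2.
\end{equation*}
In particular, $R_1=1/\cos(\theta/2)\leq2$. If $\iota_j=0$, then $R_{j+1}=R_j$ and $\alpha_{j+1}=\alpha_j+\theta$. If $\iota_j=1$, then
\begin{equation}\label{eqn:prufer}
\frac{R_{j+1}^2}{R_j^2}=1+\frac{\sin\alpha_j(\sin\alpha_j+2\sin\theta\cos\alpha_j)}{\sin^2\theta}.
\end{equation}
This ratio is less than one when $\alpha_j\in(-\beta,0)$ modulo $\pi$, where $\beta=\arctan(2\sin\theta)$. Since $\cos\theta>1/2$, we have $\beta>\theta$.

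Set $\iota_j=1$ exactly when $\alpha_j$ lies, modulo $\pi$, in the closed interval of length $\theta$ centered at $-\beta/2$. By compactness, \eqref{eqn:prufer} is then at most $\lambda^2$, for some $\lambda\in(0,1)$ depending only on $a$. Let $H=\lceil\pi/\theta_a\rceil+1$. A progression of $H$ angles with step $\theta$ meets every closed interval of length $\theta$ modulo $\pi$. Hence any $H$ consecutive indices include one with $\iota_j=1$, and
\begin{equation}\label{eqn:decay}
|\psi_{N+1}-\psi_N|\leq2R_{N+1}\leq4\lambda^{\lfloor N/H\rfloor}.
\end{equation}

Take two paths with $N$ vertices each. For every $j\leq N$ with $\iota_j=1$, add a vertex adjacent to the $j$th vertex of both paths. This graph has the required structure. Let $x$ equal $(\psi_1,\dots,\psi_N)$ on the first path, its negative on the second, and zero on the added vertices. By \eqref{eqn:psi}, $(\cL-\mu I)x$ vanishes except at the last vertex of each path, where it equals $\pm(\psi_{N+1}-\psi_N)$. Since $\|x\|\geq\sqrt2$ and $\cL$ is symmetric, \eqref{eqn:decay} proves the claim.\hfill$\square$
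\end{pf}

\begin{theorem}\label{thm:limit}
Let $\rho(S)>1$. Consider any protocol \eqref{eqn:protocol} that satisfies the consistency hypothesis of Lemma~\ref{lmm:linear}, under the triggering rule \eqref{eqn:trigger}.
\begin{enumerate}
\item There are $\underline c>0$ and $m_0$, depending only on $\rho(S)$, such that for every $m\geq m_0$ some connected undirected planar graph, with unit weights, degrees at most three and at most $m$ agents, has
\begin{equation*}
\Xi(\cG)\geq\exp(\exp(\underline c\,m)).
\end{equation*}
\item On the undirected two-agent graph, $\Xi(\cG)=\infty$ for all edge weights in a set of positive Lebesgue measure.
\item On all sufficiently long undirected paths with unit weights, $\Xi(\cG)=\infty$ in each of the following cases:
\begin{enumerate}
\item $\sup_{k\geq l}r^{l-k}\|\cK(k,l)\|<\infty$ for some $r\in[1,\rho(S))$;
\item the protocol is memoryless, that is, $\cK(k,l)=0$ for $l<k$;
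\item the protocol is a finite-dimensional linear system with periodic coefficients and zero initial state.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{pf}
Put $\rho=\rho(S)$ and $b=1/2$. Fix $a\in(0,b)$ so small that
\begin{equation*}
\gamma\triangleq\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}<\rho.
\end{equation*}
We use the inequalities of Markov and Remez \citep[Section~5.1]{borwein1995}. For a real polynomial $\phi$ of degree at most $k$ and a closed set $E\subset[0,b]$ of measure at least $b-a$, they give
\begin{equation}\label{eqn:classical}
\|\phi'\|_{[a,b]}\leq\frac{2k^2}{b-a}\|\phi\|_{[a,b]},\quad|\phi(0)|\leq\gamma^k\|\phi\|_E,
\end{equation}
where $\|\cdot\|_E$ is the supremum norm on $E$. For each $k$, choose unit vectors $x,\tilde x$ with $\tilde x^TS^kx=\|S^k\|$, and let $\phi_k(\mu)=\tilde x^T\Phi_\mu(k,0)x$. Then $\deg\phi_k\leq k$ and $\phi_k(0)\geq\rho^k$.

(1) Let $\Xi^*$ be the maximum of $\Xi(\cG)$ over the graphs in the statement. We may assume that it is finite. Apply Lemma~\ref{lmm:dense} with $N=\lfloor m/3\rfloor$, and put $\Delta=4\lambda^{\lfloor N/H\rfloor}$. Take $m$ so large that $N\geq H$ and $8\Delta\leq b-a$. Using the lemma on $[a+\Delta,b-\Delta]$, we see that each point of $[a,b]$ is within $2\Delta$ of an eigenvalue in $[a,b]$ of one of these graphs. At such eigenvalues, $|\phi_k|\leq\sqrt{\Xi^*}$ by Lemma~\ref{lmm:impulse}. As in \cite{ehlich1964}, Markov's inequality then gives
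\begin{equation*}
\|\phi_k\|_{[a,b]}\leq\sqrt{\Xi^*}+\frac{4\Delta k^2}{b-a}\|\phi_k\|_{[a,b]}.
\end{equation*}
For $k=\lfloor\sqrt{(b-a)/(8\Delta)}\rfloor$, it follows that $\|\phi_k\|_{[a,b]}\leq2\sqrt{\Xi^*}$. The second inequality in \eqref{eqn:classical} yields $\Xi^*\geq\frac14(\rho/\gamma)^{2k}$. This proves the claim, since $k$ grows exponentially with $m$.

(2) The sets
\begin{equation*}
E_g=\{\mu\in[0,b]:\sup\nolimits_k\|\Phi_\mu(k,0)\|\leq g\}
\end{equation*}
are closed and increase with $g$. If one of them had measure at least $b-a$, then \eqref{eqn:classical} would give $\rho^k\leq g\gamma^k$ for all $k$, which is false. Thus $\Phi_\mu(\cdot,0)$ is unbounded for a set of $\mu\in[0,b]$ of measure at least $a$. The two-agent graph with weight $\mu/2$ has eigenvalue $\mu$, so Lemma~\ref{lmm:impulse} applies.

(3) A path has $\mu_2=2-2\cos(\pi/m)$, which tends to zero. If the claim fails, Lemma~\ref{lmm:impulse} therefore gives arbitrarily small $\mu>0$ with
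\begin{equation}\label{eqn:bounded}
\sup_{k\geq l}\|\Phi_\mu(k,l)\|<\infty.
\end{equation}

In case (a), choose $r<r_0<r_1<r_2<\rho$ such that no eigenvalue of $S$ has modulus in $[r_0,\rho)$. Split $x=x_++x_-$ along the spectral subspaces of the eigenvalues of modulus $\rho$ and of the others. There is a norm with $|x|=\max\{|x_+|,|x_-|\}$, $|Sx_+|\geq r_2|x_+|$ and $|Sx_-|\leq r_0|x_-|$. Let $x(k)=\Phi_\mu(k,0)x(0)$, where $x(0)=x_+(0)\neq0$. For small $\mu$, we show by induction that
\begin{equation}\label{eqn:cone}
|x(l)|\leq r_1^{l-k}|x_+(k)|,\quad0\leq l\leq k.
\end{equation}
This holds at $k=0$. If it holds at $k$, the feedback term in \eqref{eqn:Phi}, applied to $x(0)$, has norm at most $\mu\kappa_2|x_+(k)|/(1-r/r_1)$, with $\kappa_2$ independent of $k$ and $\mu$. For small $\mu$, this is at most $\min\{r_2-r_1,r_1-r_0\}|x_+(k)|$. Hence
\begin{equation*}
|x_+(k+1)|\geq r_1|x_+(k)|\geq|x_-(k+1)|,
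\end{equation*}
which gives \eqref{eqn:cone} at $k+1$. Since $r_1>1$, this contradicts \eqref{eqn:bounded}.

In case (b), we have $\Phi_\mu(k+1,k)=S+\mu\cK(k,k)$. So \eqref{eqn:bounded} for one value of $\mu$ bounds $\cK(k,k)$, and case (a) applies with $r=1$.

In case (c), let $N$ be the period and let $n_c$ be the combined order of one agent and its controller. Then $Y_t(\mu)\triangleq\Phi_\mu(tN,0)$ is a block of the $t$th power of an $n_c\times n_c$ matrix. The minimal linear recurrence of this sequence therefore has order at most $n_c$. Under \eqref{eqn:bounded}, its characteristic roots lie in the closed unit disc. After multiplying by a power of $z$, we obtain a monic polynomial $\sum_hg_hz^h$ of degree $n_c$, with all roots in that disc and with $\sum_hg_hY_h(\mu)=0$. Monic polynomials of degree $n_c$ with such roots form a compact set. Letting $\mu\to0$ along a subsequence shows that one of them annihilates $S^N$. This contradicts $\rho>1$.\hfill$\square$
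\end{pf}

Consequently, for $\rho(S)>1$, the best worst-case value of $\log\log\Xi$ over connected planar graphs with unit weights and at most $m$ agents is of exact order $m$ among consistent protocols \eqref{eqn:protocol}. The lower bound allows the designer to know $m$, whereas the protocol of Theorem~\ref{thm:main} does not use $m$. Schemes that use identifiers, treat neighbors separately or send other messages lie outside \eqref{eqn:protocol}, and Theorem~\ref{thm:limit} does not cover them.

\section{Application to Event-based Distributed State Estimation}
We now apply Theorem~\ref{thm:main} to a sensor network. Consider the process and measurements
\begin{equation}\label{eqn:plant}
\begin{aligned}
x(k+1)&=Ax(k)+\tilde w(k),\\
y_i(k)&=C_ix(k)+\tilde v_i(k),\quad i=1,\dots,m,
\end{aligned}
\end{equation}
where $x(k)\in\R^{n_0}$. The initial state is Gaussian, and the noises are zero-mean i.i.d.\ Gaussian sequences. Let $C=\col(C_1,\dots,C_m)$. The centralized steady-state Kalman filter, with gain $K=[K_1,\dots,K_m]$ and $\hat x(0)=0$, is
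\begin{equation}\label{eqn:kalman}
\hat x(k+1)=(A-KCA)\hat x(k)+Ky(k+1).
\end{equation}

\begin{assumption}\label{assup:kalman}
The matrix $A-KCA$ is Schur stable.
\end{assumption}

No individual pair $(A,C_i)$ needs to be observable.

\subsection{An event-based distributed implementation of Kalman filter}
We follow the two-phase architecture of \cite{yan2021,yan2022a}, which builds on the decomposition of \cite{mo2016}. A companion form keeps the argument self-contained and avoids further assumptions on the eigenvalues of $A-KCA$.

\subsubsection{Phase I: Local filters}
Sensor $i$ sets $\hat x_i(k)=0$ for $k\leq0$ and, for $k\geq0$, runs
\begin{equation}\label{eqn:local}
\hat x_i(k+1)=(A-KCA)\hat x_i(k)+K_iy_i(k+1).
\end{equation}
Thus $\sum_i\hat x_i=\hat x$. Let $\sum_{h=0}^{n_0}\chi_hz^h$ be the monic characteristic polynomial of $A$. Let $S_A$ be its companion matrix, with ones on the superdiagonal and last row $-[\chi_0,\dots,\chi_{n_0-1}]$. Define
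\begin{equation}\label{eqn:estdata}
\begin{aligned}
S&=S_A\otimes I_{n_0},\qquad B=I_{n_0^2},\\
\vartheta_i(k)&=\col(\hat x_i(k-n_0+1),\dots,\hat x_i(k)),\\
w_i(k)&=m\big(\vartheta_i(k+1)-S\vartheta_i(k)\big).
\end{aligned}
\end{equation}
Sensor $i$ can compute $w_i(k)$ once it has measured $y_i(k+1)$.

\subsubsection{Phase II: Fusion by synchronization}
Starting from $\eta_i(0)=0$, sensor $i$ runs \eqref{eqn:agent} with the data \eqref{eqn:estdata}. It uses unit weights, the triggering rule \eqref{eqn:trigger} and the protocol of Theorem~\ref{thm:main}. Its estimate $\breve x_i(k)$ consists of the last $n_0$ entries of $\eta_i(k)$. The design uses the model, $K$ and $m$, but no information about the graph.

\subsection{Stability analysis of local estimators}
\begin{theorem}\label{thm:est}
Under Assumption~\ref{assup:kalman}, on every fixed connected undirected graph:
\begin{enumerate}
\item $\frac1m\sum_{i=1}^m\breve x_i(k)=\hat x(k)$ for all $k\geq0$;
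\item $\sup_k\E\|\breve x_i(k)-x(k)\|^2<\infty$ for every sensor $i$.
\end{enumerate}
\end{theorem}
\begin{pf}
We first verify Assumption~\ref{assup:main}. Controllability is clear. Put $g_i(k)=\sum_h\chi_h\hat x_i(k+h)$. For $k\geq0$,
\begin{equation*}
g_i(k+1)=(A-KCA)g_i(k)+K_i\sum_h\chi_hy_i(k+1+h).
\end{equation*}
By the Cayley--Hamilton theorem, $x(k+1)$ cancels from the last sum, leaving a fixed linear combination of finitely many noise samples. Since $A-KCA$ is stable, $g_i$ is bounded in mean square. The last block of $w_i(k)$ is $m\,g_i(k-n_0+1)$, and its other blocks vanish. Hence Theorem~\ref{thm:main} applies.

(1) By consistency and \eqref{eqn:estdata}, $\bar\eta$ and $\sum_i\vartheta_i$ obey the same recursion and both start from zero. They are therefore equal, and their last blocks give the claim.

(2) By (1), $\breve x_i(k)-\hat x(k)$ is the last block of $\delta_i(k)$, which is bounded in mean square. So is $\hat x(k)-x(k)$, by Assumption~\ref{assup:kalman}.\hfill$\square$
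\end{pf}

\section{Numerical Example}
We illustrate the construction by an exact calculation for four agents, connected with unit weights as either a ring or a path. The distinct nonzero Laplacian eigenvalues are $2,4$ for the ring and $2,2\pm\sqrt2$ for the path. The right side of \eqref{eqn:mahler} equals $3$ and $\sqrt2$, respectively, and that of \eqref{eqn:gu} equals $3+2\sqrt2$ and $1+\sqrt2$. All four bounds fail for the scalar agents $S=10$, $B=1$.

The polynomials
\begin{equation*}
q_1(\mu)=1-\tfrac34\mu+\tfrac18\mu^2,\quad q_2(\mu)=1-2\mu+\tfrac12\mu^2
\end{equation*}
vanish at $2,4$ and at $2\pm\sqrt2$, respectively. From \eqref{eqn:letters}, we obtain the letters
\begin{equation*}
\sigma=(\tfrac34,-\tfrac18,-1,-1),\quad\tau=(1,-\tfrac14,-1,-\tfrac12),
\end{equation*}
for which $M_{\sigma\sigma}=q_1I_2$ and $M_{\tau D\tau D}=q_2I_2$. Nesting as in \eqref{eqn:nest} gives
\begin{equation*}
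W=\sigma\sigma\;\tau\;\sigma\sigma\;D\;\sigma\sigma\;\tau\;\sigma\sigma\;D\;\sigma\sigma,
\end{equation*}
with $M_W=q_1^5q_2I_2$. On the ring, the transition matrix of \eqref{eqn:frame} vanishes on $\cU\times\cU$ across each pair $\sigma\sigma$, which takes $4$ steps. On the path, it does so across $W$, which takes $28$ steps. The agents do not need to know which graph is present, and further nesting preserves both properties.

\section{Conclusion}
For controllable agents with a common clock, one event-based linear protocol achieves mean square synchronization on all fixed graphs with rational weights and a spanning tree, with no Mahler measure condition. It leads to a stable distributed estimator on every connected undirected graph whose average is the Kalman estimate. For exponentially unstable agents, the worst-case disagreement of any consistent protocol \eqref{eqn:protocol} grows at least doubly exponentially with the network size. The order of $\log\log\Xi$ is determined for planar graphs with unit weights. For general undirected graphs with unit weights, the gap between $m$ and $m^2$ remains open.

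\end{document}
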